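# A short proof of the stability criterion for inconsistent convex semi-infinite systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solution sets of two blocks of constraints are disjoint exactly when the joint system is inconsistent. Goberna, Larriqueta and Vera de Serio studied when this survives small perturbations, for arbitrarily many finite-valued convex inequalities in $\mathbb R^n$. They showed that all nearby systems contain a finite inconsistent subsystem if $(0_n,-1)$ is interior to the cone generated by the graphs of the conjugates of the constraints. They also obtained two converses under boundedness assumptions. We prove all three statements in a few lines, using only separation and the existence of subgradients. The direct statement follows from one convexity inequality, and the converses from solving a tilted system along a ray. We also give short proofs of their other two theorems, on lower semicontinuous convex-valued mappings and on intersections for finite linear systems.

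*MSC:* 49K40; 90C25; 90C34

*Keywords:* Semi-infinite programming; Convex inequality systems; Stable inconsistency; Set-valued mappings

## 1. Introduction

When the constraints of an optimization model come in blocks, the model is feasible precisely when the solution sets of the blocks meet. If the data are inexact, one needs to know whether the answer is the same for all nearby data. Goberna, Larriqueta and Vera de Serio [2] studied this question for semi-infinite systems. For disjoint solution sets, it is the question of whether an inconsistent system stays inconsistent.

We work in their setting. Fix a non-empty index set $T$, possibly infinite. Let $Y_C$ be the space of systems $y=\{f_t(x)\le 0,\ t\in T\}$ with every $f_t:\mathbb R^n\to\mathbb R$ convex, and let $Y_L\subset Y_C$ consist of the systems with affine constraints. As in [5], the distance from $y$ to a nominal system $y_0=\{f^0_t(x)\le0,\ t\in T\}$ is

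$$
\rho(y,y_0):=\sup_{t\in T}\sum_{k=1}^\infty 2^{-k}\frac{\delta_k(f_t,f_t^0)}{1+\delta_k(f_t,f_t^0)},
\qquad
\delta_k(f,g):=\max_{\|x\|\le k}|f(x)-g(x)|,
$$

where $\|\cdot\|$ is the Chebyshev norm. On $Y_L$ this gives the topology of uniform convergence of the coefficients. A system is *strongly inconsistent* if it has a finite inconsistent subsystem. It is *stably (strongly) inconsistent* if all sufficiently close systems are (strongly) inconsistent.

The central result of [2], Theorem 6 there, relates these properties to the condition

$$
(0_n,-1)\in\operatorname{int}\operatorname{cone}D(y_0),
\qquad
D(y_0):=\bigcup_{t\in T}\operatorname{gph}(f_t^0)^*. \tag{1}
$$

It says that (1) implies stable strong inconsistency, that the converse holds if each conjugate is bounded from below, and that stable inconsistency implies (1) if the conjugates are uniformly bounded from below. Linear systems had been treated earlier in [4] (see also [3, Chapter 6]), and their distance to ill-posedness in [1]. A related criterion for conic programs appears in [6, Theorem 2.10]. We know of no proof of the convex theorem other than that of [2].

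That proof works in the dual space. For sufficiency, it shows that $y\mapsto\operatorname{cone}D(y)$ is lower semicontinuous, by means of a convergence theorem for subdifferentials. It then applies a theorem on interior points of lower semicontinuous convex-valued mappings. For necessity, it uses a dual characterization of inconsistency and passes to the limit in sequences of multipliers.

Our proof needs none of these steps. Condition (1) makes the maximum of finitely many constraints at least $c(1+\|x\|)$ for some $c>0$. A solution of a nearby system, contracted into a fixed ball, would violate this bound. If (1) fails for an inconsistent system, separation gives a direction along which no constraint increases, and a small linear tilt makes all the constraints decrease along it.

Several of the ideas have precedents. The separation and the tilt come from [2], which adapts them from the linear case; what we change is to solve the tilted system explicitly. Directions of recession play a similar role in Rockafellar's Helly-type theorem [7, Theorem 21.3]. Contraction along a segment is the familiar reason why level-boundedness of convex functions persists under approximation (cf. [8, 7.32]). Neither of these two results is used here.

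Section 2 lists the elementary facts we need and reproves the theorem on convex-valued mappings. Section 3 proves the main theorem. Sections 4 and 5 treat intersections for convex and for linear systems.

## 2. Preliminaries

We write $u'x$ for the scalar product, $e_1,\dots,e_n$ for the canonical basis, and $B(v;\eta)$ for the open ball with center $v$ and radius $\eta$. The set $\operatorname{cone}A$ consists of the finite non-negative combinations of elements of $A$. The Fenchel conjugate of $f$ is $f^*(u):=\sup_x\{u'x-f(x)\}$, and $\operatorname{gph}f^*:=\{(u,f^*(u))\mid f^*(u)<\infty\}$.

We use two textbook facts (see [7, Sections 11 and 23]). The first is *separation*: if $C\subset\mathbb R^m$ is non-empty and convex and $p\notin\operatorname{int}C$, then some $q\ne0_m$ satisfies $q'v\le q'p$ for all $v\in C$. The second is that a convex function $f:\mathbb R^n\to\mathbb R$ has a subgradient at every point, so that

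$$
f(x)=\max\{u'x-\beta\mid (u,\beta)\in\operatorname{gph}f^*\}. \tag{2}
$$

In [2] the set $D(y_0)$ is also written with $u$ restricted to the ranges of the subdifferentials. Formula (2) remains true under this restriction, so our proofs apply to either version.

Two properties of $\rho$ follow from its definition.

**(P1)** Given $k\in\mathbb N$ and $c>0$, every $y$ close enough to $y_0$ satisfies $|f_t(x)-f_t^0(x)|<c$ for all $t\in T$ and $\|x\|\le k$. It suffices that $\rho(y,y_0)<2^{-k}c/(1+c)$.

**(P2)** If $\ell$ is affine, the system $\{f_t^0(x)+\varepsilon\ell(x)\le0,\ t\in T\}$ tends to $y_0$ as $\varepsilon\downarrow0$. Indeed, its distance to $y_0$ is at most $\varepsilon\sum_k2^{-k}\delta_k(\ell,0)$, and this series converges.

A mapping $\mathcal M:\Omega\rightrightarrows\mathbb R^n$ on a pseudometric space is *lower semicontinuous* (lsc) at $\omega_0$ if every open set that meets $\mathcal M(\omega_0)$ meets $\mathcal M(\omega)$ for all $\omega$ near $\omega_0$.

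The next result is [2, Theorem 1]; see also [8, Theorem 5.9]. We will not need it later, but it too has a short proof. We keep the device from [2] of using one open set in each orthant, and replace the induction on the dimension by separation.

**Theorem 1.** *Let $\mathcal M$ be convex-valued, with $\operatorname{int}\mathcal M(\omega_0)\ne\emptyset$. Then $\mathcal M$ is lsc at $\omega_0$ if and only if, for each $v\in\operatorname{int}\mathcal M(\omega_0)$, there is $\eta>0$ such that $B(v;\eta)\subset\mathcal M(\omega)$ for all $\omega$ near $\omega_0$.*

**Proof.** Let $\mathcal M$ be lsc at $\omega_0$. We may assume that $v=0_n$ and $[-2\eta,2\eta]^n\subset\mathcal M(\omega_0)$. For $\omega$ near $\omega_0$, the set $\mathcal M(\omega)$ meets each of the $2^n$ open sets
$$
\{p\mid \sigma_ip_i>\eta,\ i=1,\dots,n\},\qquad\sigma\in\{-1,1\}^n.
$$
Let $\|x\|<\eta$ and $q\neq0_n$. Choosing $\sigma$ with $\sigma_iq_i=|q_i|$ for all $i$, we find $p\in\mathcal M(\omega)$ with $q'p>\eta\sum_i|q_i|\ge q'x$. Thus no $q$ separates $x$ from $\mathcal M(\omega)$, and so $x\in\mathcal M(\omega)$.

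Conversely, a convex set with non-empty interior lies in the closure of its interior. An open set meeting $\mathcal M(\omega_0)$ therefore contains some $v\in\operatorname{int}\mathcal M(\omega_0)$, and $v\in\mathcal M(\omega)$ for $\omega$ near $\omega_0$. $\square$

## 3. Stability of inconsistent convex and linear systems

**Theorem 2.** *Let $y_0=\{f_t^0(x)\le0,\ t\in T\}\in Y_C$.*

(i) *If (1) holds, then $y_0$ is stably strongly inconsistent. Moreover, a single finite set $T_0\subset T$ indexes an inconsistent subsystem of every $y$ near $y_0$.*

(ii) *If $y_0$ is stably strongly inconsistent, then (1) holds.*

(iii) *If $y_0$ is stably inconsistent and $\sup_{t\in T}f_t^0(\bar x)<\infty$ for some $\bar x\in\mathbb R^n$, then (1) holds.*

**Proof.** (i) Choose $\eta\in(0,1]$ such that the $2n$ points $(\pm\eta e_i,-1)$ lie in $\operatorname{cone}D(y_0)$. Write each of them as a finite sum $\sum_j\lambda_j(u_j,\beta_j)$, with $\lambda_j\ge0$ and $(u_j,\beta_j)\in\operatorname{gph}(f^0_{t_j})^*$. Let $T_0$ be the finite set of all indices $t_j$ that occur, let $\Lambda>0$ be the largest of the $2n$ sums $\sum_j\lambda_j$, and put $h:=\max_{t\in T_0}f_t^0$.

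Given $x$, use the point $(\pm\eta e_i,-1)$ for which $\pm x_i=\|x\|$. By (2),
$$
1+\eta\|x\|=\sum_j\lambda_j(u_j'x-\beta_j)\le\Big(\sum_j\lambda_j\Big)h(x).
$$
Hence $h(x)>0$ and, with $c:=\eta/\Lambda$,
$$
h(x)\ge c(1+\|x\|)\quad\text{for all }x\in\mathbb R^n. \tag{3}
$$

Fix $k\in\mathbb N$ with $h(0_n)+c\le ck$. Let $y$ be as in (P1) for these $k$ and $c$, so that $f_t(0_n)\le ck$ for $t\in T_0$. Suppose that some $x$ satisfies $f_t(x)\le0$ for all $t\in T_0$. The point $v:=kx/(k+\|x\|)$ has $\|v\|<k$, and it is the convex combination of $0_n$ and $x$ that gives weight $\|v\|/k$ to $0_n$. Therefore
$$
f_t^0(v)<c+f_t(v)\le c+\frac{\|v\|}{k}f_t(0_n)\le c(1+\|v\|)\quad\text{for all }t\in T_0,
$$
which contradicts (3).

(ii) and (iii). In both cases $y_0$ is inconsistent. Suppose that (1) fails. Separating $(0_n,-1)$ from $\operatorname{cone}D(y_0)$ gives a non-zero vector $(w,-\lambda)$ with $u'w-\lambda\beta\le\lambda$ for all $(u,\beta)$ in this cone. Since a cone contains the origin and all positive multiples of its elements,
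$$
\lambda\ge0\quad\text{and}\quad u'w\le\lambda\beta\quad\text{for all }(u,\beta)\in D(y_0).
$$
If $\lambda>0$, then $w/\lambda$ solves $y_0$ by (2), which is impossible. So $\lambda=0$ and $w\ne0_n$, and (2) gives $f_t^0(x+rw)\le f_t^0(x)$ for all $t\in T$, $x\in\mathbb R^n$ and $r\ge0$.

For $\varepsilon>0$, let $y_\varepsilon$ be the system with constraints $f_t^\varepsilon(x):=f_t^0(x)-\varepsilon w'x$. Then $y_\varepsilon\to y_0$ as $\varepsilon\downarrow 0$ by (P2), and
$$
f_t^\varepsilon(x+rw)\le f_t^0(x)-\varepsilon w'x-r\varepsilon\,w'w .
$$
If $J\subset T$ and $\sup_{t\in J}f_t^0(x)<\infty$, it follows that $x+rw$ solves the subsystem of $y_\varepsilon$ indexed by $J$ for large $r$. Taking $x=0_n$ and any finite $J$ shows that no $y_\varepsilon$ is strongly inconsistent, contrary to the hypothesis of (ii). Taking $x=\bar x$ and $J=T$ shows that every $y_\varepsilon$ is consistent, contrary to the hypothesis of (iii). $\square$

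**Remark 1.** Theorem 2 contains all of [2, Theorem 6]. By (2), $\inf_u(f_t^0)^*(u)=-f_t^0(0_n)$. So the assumption in part (ii) of that theorem, that each conjugate is bounded from below, always holds. The uniform lower bound assumed in its part (iii) is the case $\bar x=0_n$ of our hypothesis.

If $y_0$ is linear, so is $y_\varepsilon$, and the same proof works when only linear perturbations are allowed. For $f_t^0(x)=a_t'x-b_t$, the graph of the conjugate is the single point $(a_t,b_t)$. This gives [2, Corollary 7].

**Corollary 3.** *Let $y_0=\{a_t'x\le b_t,\ t\in T\}$, and let stability refer to $Y_L$.*

(i) *$y_0$ is stably strongly inconsistent if and only if $(0_n,-1)\in\operatorname{int}\operatorname{cone}\{(a_t,b_t),\ t\in T\}$.*

(ii) *If $\inf_{t\in T}b_t>-\infty$, these conditions are also equivalent to the stable inconsistency of $y_0$.*

**Remark 2.** The boundedness assumption in Corollary 3(ii) cannot be dropped. The system $\{0_n'x\le-t,\ t\in\mathbb N\}$ stays inconsistent under every bounded perturbation of its coefficients, while its cone is a ray. Systems of this kind are studied in [1].

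## 4. Convex systems

Let $z_0=\{g_s^0(x)\le0,\ s\in S\}$ be a second convex system, and let $\mathcal F(y)$ and $\mathcal G(z)$ denote the solution sets of $y$ and $z$. We regard a pair $(y,z)$ as one system, indexed by the disjoint union of $T$ and $S$. Its solution set is $\mathcal F(y)\cap\mathcal G(z)$, and its distance to $(y_0,z_0)$ is the larger of $\rho(y,y_0)$ and $\rho(z,z_0)$. We say that the intersection is *stably non-empty* (*stably empty*) at $(y_0,z_0)$ if it is non-empty (empty) for all nearby pairs.

A *strong Slater point* of $y_0$ is a point $p$ with $\sup_tf_t^0(p)<0$. The link between such points, stable consistency and lower semicontinuity is known [4,5]. We include the argument, which also yields [2, Proposition 8].

**Proposition 4.** *Consider the following statements.*

(a) *The intersection is stably non-empty at $(y_0,z_0)$.*

(b) *$y_0$ and $z_0$ have a common strong Slater point.*

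(c) *$\mathcal F$ and $\mathcal G$ are lsc at $y_0$ and $z_0$, respectively, and $[\operatorname{int}\mathcal F(y_0)]\cap\mathcal G(z_0)\ne\emptyset$.*

*Then* (c) $\Rightarrow$ (a) $\Leftrightarrow$ (b), *and* (b) *implies the lower semicontinuity asserted in* (c). *If the functions $f_t^0$ have a common Lipschitz constant, all three statements are equivalent.*

**Proof.** By (P1), a strong Slater point of a system solves all nearby systems. Conversely, if all nearby systems are consistent, add a small positive constant to every constraint, as (P2) allows. Any solution of the new system is a strong Slater point of the original one. Applied to $(y_0,z_0)$, this proves (a) $\Leftrightarrow$ (b).

If $x$ solves a system and $p$ is a strong Slater point of it, then by convexity so is $(1-\theta)x+\theta p$ for $0<\theta\le1$. This has two consequences for a system with a strong Slater point. First, every open set that meets its solution set contains a strong Slater point, so the solution set mapping is lsc there. Second, every interior point of its solution set is a strong Slater point, because it can be written in this form.

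Thus (b) implies that both mappings are lsc. If the $f_t^0$ have a common Lipschitz constant, a strong Slater point of $y_0$ is interior to $\mathcal F(y_0)$, and so (b) implies (c).

Finally, assume (c). Lower semicontinuity makes all systems near $y_0$ or $z_0$ consistent, so each of the two has a strong Slater point. Move a point of $[\operatorname{int}\mathcal F(y_0)]\cap\mathcal G(z_0)$ slightly towards a strong Slater point of $z_0$. The new point is a strong Slater point of $z_0$ and is still interior to $\mathcal F(y_0)$, which proves (b). $\square$

The next statement contains [2, Proposition 9].

**Proposition 5.** *If $(0_n,-1)\in\operatorname{int}\operatorname{cone}[D(y_0)\cup D(z_0)]$, then the intersection is stably empty at $(y_0,z_0)$. The converse holds if, for some $\bar x$, the values $f_t^0(\bar x)$, $t\in T$, and $g_s^0(\bar x)$, $s\in S$, are bounded from above.*

**Proof.** Apply parts (i) and (iii) of Theorem 2 to the system $(y_0,z_0)$. $\square$

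## 5. Linear systems

Now let $y_0=\{a_t'x\le b_t,\ t\in T\}$ and $z_0=\{c_s'x\le d_s,\ s\in S\}$, and allow only linear perturbations. Propositions 4 and 5 remain valid, since every perturbation constructed in their proofs adds an affine function to the constraints. For finite index sets, the strong Slater points are the *Slater points*, those which satisfy every inequality strictly. We recover [2, Theorem 12].

**Theorem 6.** *Let $y_0$ and $z_0$ be finite linear systems.*

(i) *If $[\operatorname{int}\mathcal F(y_0)]\cap\mathcal G(z_0)\ne\emptyset$, $y_0$ does not contain the inequality $0_n'x\le0$, and $z_0$ has a Slater point, then the intersection is stably non-empty at $(y_0,z_0)$.*

(ii) *If the intersection is stably non-empty at $(y_0,z_0)$, then $y_0$ and $z_0$ have a common Slater point, and this point is interior to both solution sets.*

(iii) *The intersection is stably empty at $(y_0,z_0)$ if and only if*
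$$
(0_n,-1)\in\operatorname{int}\operatorname{cone}\{(a_t,b_t),\ t\in T;\ (c_s,d_s),\ s\in S\}.
$$

**Proof.** (i) The only linear inequality that can be active at an interior point of its solution set is $0_n'x\le0$. Hence every point of $\operatorname{int}\mathcal F(y_0)$ is a Slater point of $y_0$. Moving a point of $[\operatorname{int}\mathcal F(y_0)]\cap\mathcal G(z_0)$ slightly towards a Slater point of $z_0$ gives a common Slater point, and Proposition 4 applies.

(ii) Proposition 4 gives a common Slater point, and finitely many strict linear inequalities define an open set.

(iii) This is Proposition 5, whose boundedness assumption is automatic for finite systems. $\square$
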